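# Least-Squares λ Policy Iteration: Saving a Horizon Factor When the Fitting Error Is Uniformly Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Thiery and Scherrer (2010a) bound the asymptotic loss of approximate optimistic policy iteration, and hence of their algorithm LSλPI, by $2\gamma\epsilon/(1-\gamma)^2$, where $\epsilon$ bounds the error of each iteration. We improve this bound without changing the algorithm, under a uniform condition on the fit.

Consider a finite MDP with rewards in $[-1,1]$, $p$ features and a fixed sample set. Let $\delta$ be the largest error of one fitted backup, over greedy policies and linear value functions bounded by $1/(1-\gamma)$, and let $D=\min\{p,\,1+\lambda\gamma/(1-\gamma)\}$. If $\delta<1/(11D)$, the fixed-point version of LSλPI converges and its asymptotic loss is at most $2\gamma\epsilon/(1-\gamma)$. When $D>10$, it can cycle with loss $\gamma/(1-\gamma)$ although $\delta\le10/D$.

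The Bellman residual version, with exact expectations, can oscillate for arbitrarily small $\delta$. Even so, if $\delta\le1/(22p)$, its asymptotic loss is $O\big((\delta+C\lambda\delta^2/(1-\lambda\gamma))/(1-\gamma)\big)$, where $C$ is the largest leverage of the features. Both terms occur in examples with bounded $C$. The main tool is a bound for arbitrary evaluation weights that reduces to the original one at $\delta=0$.

## 1. Introduction

We study the quality of the policies produced when a Markov Decision Process (MDP) is solved with a linear architecture and one set of samples. Throughout, $H=1/(1-\gamma)$ is the effective horizon.

λ-Policy Iteration (λPI; Bertsekas & Ioffe, 1996) interpolates between Value Iteration and Policy Iteration. Thiery & Scherrer (2010a) gave it an off-policy least-squares implementation, LSλPI, which extends LSPI (Lagoudakis & Parr, 2003). It has a fixed-point (FP) version and a Bellman residual (BR) version. Their guarantee, $2\gamma\epsilon H^2$, is **quadratic in the horizon**. So are the weighted-norm analyses of this family of algorithms (Munos, 2003; Antos et al., 2008; Lazaric et al., 2012; Scherrer, 2013; Scherrer et al., 2015). For arbitrary errors, the constant is attained (Lesner & Scherrer, 2013).

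A loss linear in $H$ can be obtained by **changing the algorithm**. Known methods use non-stationary policies (Scherrer & Lesner, 2012; Lesner & Scherrer, 2013), monotone updates (Sidford et al., 2018), or action changes restricted to certified improvements (Weisz et al., 2022). With function approximation, they keep many past iterates.

A linear loss also follows if one **assumes convergence** (Williams & Baird, 1993; Munos, 2003; see Scherrer, 2013). Convergence is known for monotone approximation schemes (Gordon, 1995; Bertsekas, 2011), and for $\lambda=0$ under contraction conditions (Tsitsiklis & Van Roy, 1996; Lim & Lee, 2025). A least-squares fit, however, defines a linear model (Parr et al., 2008) whose transition weights can be negative. Cui & Yang (2020) analyze Value Iteration in such models and leave other solvers open.

In this article, we use the fact that the errors of LSλPI are not arbitrary. The same linear fit is applied at every iteration, so an error that is uniformly small also varies slowly with the value function. We show that its bias is then multiplied by $H$ only, for every form of optimistic evaluation. The analysis tolerates persistent additional errors, so it also covers runs that never converge, as happens with BR. Figure 1 compares the results.

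| Algorithm | Unmodified | Hypothesis | Loss |
|---|:-:|---|---|
| Optimistic PI (Thiery & Scherrer, 2010a) | × | errors $\le\epsilon$ | $2\gamma\epsilon H^2$ |
| Non-stationary MPI (Lesner & Scherrer, 2013) | | errors $\le\epsilon$, period $\lceil H\rceil$ | $O(\epsilon H)$ |
| CAPI (Weisz et al., 2022) | | errors $\le\epsilon$, full evaluation | $O(\epsilon H)$ |
| LSλPI, FP (Theorem 2) | × | errors $\le\epsilon$, $11D\delta<1$ | $2\gamma\epsilon H$ |
| LSλPI, BR (Theorem 3) | × | exact expectations, $22p\delta\le1$ | $O\big(\delta H+\frac{C\lambda\delta^2}{1-\lambda\gamma}H\big)$ |

*Figure 1.* Asymptotic guarantees and their hypotheses.

Section 2 fixes the notation. Section 3 describes the two versions of LSλPI and states the bounds. Section 4 gives lower bounds. The upper bounds are proved in the appendix.

## 2. Exact case: λPI

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition matrix $P$ from state-action pairs to states, a discount factor $\gamma\in(0,1)$, and expected rewards $|\mathcal R(s,a)|\le1$. For a deterministic policy $\pi$, put
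$$J_\pi Q(s)=Q(s,\pi(s)),\qquad P_\pi=PJ_\pi,\qquad B_\pi Q=\mathcal R+\gamma P_\pi Q .$$
The policy $\mathrm{greedy}(Q)$ maximizes $Q$ in each state, with ties broken by a fixed order on actions. Let $BQ=B_{\mathrm{greedy}(Q)}Q$. The fixed points of $B_\pi$ and $B$ are $Q^\pi$ and $Q^*$. Every policy satisfies $0\le Q^*-Q^\pi\le2\gamma H$.

Take weights $\lambda_n\ge0$, for $n\in\{1,2,\dots,\infty\}$, that sum to one. The infinite power of a contraction denotes its fixed point. Optimistic policy iteration is
$$\pi_{k+1}=\mathrm{greedy}(Q_k),\qquad Q_{k+1}=\sum_n\lambda_n(B_{\pi_{k+1}})^nQ_k .$$
λPI corresponds to $\lambda_n=(1-\lambda)\lambda^{n-1}$ for $\lambda<1$, and to $\lambda_\infty=1$ for $\lambda=1$. Its next iterate is the fixed point of
$$M_kQ=B_{\pi_{k+1}}\big((1-\lambda)Q_k+\lambda Q\big).$$
Theorem 1 of Thiery & Scherrer (2010a) says that if each update is made with an error of max norm at most $\epsilon$, then
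$$\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|_\infty\le\frac{2\gamma}{(1-\gamma)^2}\,\epsilon. \tag{1}$$

We work with a family of norms that includes the max norm. Let $\Omega$ be a nonempty closed set of distributions on $\mathcal S\times\mathcal A$, stable under $\sigma\mapsto\sigma P_\pi$ for every $\pi$. Define
$$\|f\|=\max_{\sigma\in\Omega}\sum_{s,a}\sigma(s,a)|f(s,a)| .$$
Then $\|P_\pi f\|\le\|f\|\le\|f\|_\infty$. The max norm is obtained when $\Omega$ contains all distributions.

## 3. Approximate case: LSλPI

### Approximation architecture

Let $\mathcal F=\{\Phi w:w\in\mathbb R^p\}$ be spanned by $p$ independent features, with feature vectors $\phi(s,a)$. We assume that $\|f\|>0$ for every nonzero $f\in\mathcal F$, which is automatic for the max norm. Let $\mathcal G=\{\mathrm{greedy}(Q):Q\in\mathcal F\}$. All runs start in $\mathcal F$.

A *fitted model* consists of a vector $\widehat{\mathcal R}\in\mathcal F$ and a linear map $\widehat P:\mathbb R^{\mathcal S}\to\mathcal F$, whose entries may be negative. Put
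$$\widehat P_\pi=\widehat PJ_\pi,\qquad \widehat B_\pi Q=\widehat{\mathcal R}+\gamma\widehat P_\pi Q,\qquad \widehat BQ=\widehat B_{\mathrm{greedy}(Q)}Q .$$
Its **fitting error** is
$$\delta=\max\big\{\|\widehat B_\pi Q-B_\pi Q\|:\ \pi\in\mathcal G,\ Q\in\mathcal F,\ \|Q\|\le H\big\}. \tag{2}$$
When $\delta<1$, we write $\delta'=\delta/(1-\delta)$. In that case $\widehat B$ and the $\widehat B_\pi$, $\pi\in\mathcal G$, are contractions of $\mathcal F$ (Lemma 1). We denote the fixed point of $\widehat B$ by $\widehat Q$.

### 3.1. Fixed-point method (FP)

Given samples $(s_i,a_i,r_i,s_i')$, let $\phi_i=\phi(s_i,a_i)$ and assume that $\Gamma=\sum_i\phi_i\phi_i^{\mathrm T}$ is invertible. The samples define the fitted model
$$\widehat{\mathcal R}=\Phi\Gamma^{-1}\sum_i\phi_ir_i,\qquad \widehat PV=\Phi\Gamma^{-1}\sum_i\phi_iV(s_i').$$
After multiplication by $\Phi\Gamma^{-1}$, the linear system solved by FP reads
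$$Q_{k+1}=\widehat B_{\pi_{k+1}}\big((1-\lambda)Q_k+\lambda Q_{k+1}\big),\qquad \pi_{k+1}=\mathrm{greedy}(Q_k). \tag{3}$$
Thus FP is λPI run in the fitted model. Here $\delta$ includes both approximation error and sampling error.

### 3.2. Bellman residual minimization (BR)

Let $\mu$ be a fixed distribution on state-action pairs, possibly empirical, such that $\|\cdot\|_{\mu,2}$ is a norm on $\mathcal F$. We consider BR with exact expectations over rewards and next states:
$$Q_{k+1}=\arg\min_{Q\in\mathcal F}\|Q-M_kQ\|_{\mu,2},\qquad \pi_{k+1}=\mathrm{greedy}(Q_k). \tag{4}$$
Let $\Pi$ be the $\mu$-orthogonal projection onto $\mathcal F$. For BR, $\delta$ refers to the fitted model $\widehat B_\pi=\Pi B_\pi$. The largest leverage is
$$C=\max_{f\in\mathcal F\setminus\{0\}}\|f\|_\infty^2/\|f\|_{\mu,2}^2 .$$

### 3.3. Discussion

Definition (2) is a form of the inherent Bellman error, which is commonly used to control the errors of these algorithms in advance (Antos et al., 2008). Bounding it asks for more than bounding the errors along one run. Since (1) is tight, some additional hypothesis is needed to improve it.

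The general norm allows errors to be measured in least squares. Let $\Omega$ be the closure of the set of distributions reachable from an initial distribution $\sigma_0$. If $\|d\sigma/d\mu\|_{\mu,2}\le c$ on $\Omega$, then $\|f\|\le c\|f\|_{\mu,2}$. In turn, $\|Q^*-Q^\pi\|$ bounds the average loss under $\sigma_0$.

### 3.4. Performance bounds

The first result separates the bias of a fixed fit from errors that may change arbitrarily between iterations. We write $\widehat B_\pi+\xi$ for the map $Q\mapsto\widehat B_\pi Q+\xi$.

**Theorem 1 (Optimistic PI with a fitted model).** *Assume $11p\delta<1$. Take any weights $(\lambda_n)$, possibly different at each iteration, and let*
$$\pi_{k+1}=\mathrm{greedy}(Q_k),\qquad Q_{k+1}=\sum_n\lambda_n\big(\widehat B_{\pi_{k+1}}+\xi_{k+1}\big)^nQ_k+\xi'_{k+1}, \tag{5}$$
*where $\xi_k,\xi'_k\in\mathcal F$ and $\|\xi_k\|+\|\xi_k'\|\le\eta$. Then*
$$\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma}{1-\gamma}\,\delta'+\frac{2\gamma}{(1-\gamma)^2(1-11p\delta)^2}\,\eta .$$
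*If $\eta=0$, then $Q_k\to\widehat Q$.*

This contains (1), constant included: take all functions for $\mathcal F$, the true model for the fitted one, and $\xi_k=0$. The tie-breaking rule is immaterial in that case, because (2) then vanishes for every policy.

For FP, the condition on $\delta$ can be relaxed when $\lambda$ is small. Put
$$L=1+\frac{\lambda\gamma}{1-\gamma},\qquad D=\min\{p,L\}.$$

**Theorem 2 (FP).** *Let $\lambda\in[0,1]$ and assume $11D\delta<1$. Then (3) is well defined and $Q_k\to\widehat Q$. If, as in (1), each $Q_{k+1}$ is within $\epsilon$ of the exact λPI update of $Q_k$, then*
$$\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|\le\frac{2\gamma}{1-\gamma}\,\min\{\epsilon,\delta'\}.$$

Under this condition, (1) is multiplied by $1-\gamma$, with the same algorithm and the same $\epsilon$. Since $D\le p$, it suffices that $\delta<1/(11p)$. Also, a bound $2\gamma\delta H^2$ is smaller than the trivial bound $2\gamma H$ only if $\delta<1/H$. Since $D\le H$, Theorem 2 covers that range up to the factor 11, for any number of features.

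Using the trivial bound when $11D\delta\ge1$, we see that every well-defined run of FP satisfies
$$\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|\le\frac{22\gamma D}{1-\gamma}\,\delta .$$

**Theorem 3 (BR).** *Let $\lambda\in[0,1]$, use the max norm, and assume $22p\delta\le1$. Then (4) is well defined and*
$$\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|_\infty\le\frac{2\gamma}{1-\gamma}\left(\delta'+\frac{16\,C\lambda\,\delta'^2}{1-\lambda\gamma}\right).$$

For fixed $\lambda<1$, this bound is linear in $H$. At $\lambda=1$, a factor $H^2$ remains, but it multiplies $\delta^2$ rather than $\delta$.

## 4. Lower bounds

This section uses the max norm. Besides FP and BR, we examine the iteration that computes a whole λ step and fits it only once:
$$Q_{k+1}=\Pi\sum_n\lambda_n(B_{\pi_{k+1}})^nQ_k. \tag{6}$$
Its fitting error is that of $\Pi B_\pi$.

**Theorem 4.** *Let $\gamma\in(0,1)$, $\lambda\in[0,1]$ and $\delta_0\in(0,1)$. In each case below, there are an instance and an initialization for which every policy generated has at least the stated loss.*

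1. *For FP and BR, with $p=C=1$ and $\delta=\delta_0$: loss $2\gamma\delta_0H$.*
2. *For FP, with any $p$ such that $D>10$, and $\delta\le10/D$: loss $\gamma H$. The policies cycle.*
3. *For BR, if $0<\lambda\gamma\delta_0^2\le1-\lambda\gamma$, with $p=4$, $C=5$ and $\delta\le\delta_0$: loss $\dfrac{\lambda\gamma^2\delta_0^2}{24(1-\lambda\gamma)}H$. The policies cycle.*
4. *For (6), if $\delta_0<c<\delta_0L$ and $c\le1$, with $p=3$ and $\delta=\delta_0$: loss $\gamma cH$.*

Part 1 shows that the coefficient $2\gamma H$ of $\delta$ is optimal as $\delta\to0$. Part 2 shows that, for $D>10$, the convergence threshold of Theorem 2 has the right joint dependence on $p$, $\lambda$ and $\gamma$. Part 3 shows that the second term of Theorem 3 is needed. By part 4, iteration (6) can lose an amount of order $\lambda\gamma^2\delta H^2$ with three features and arbitrarily small $\delta$. The improvement therefore depends on how LSλPI uses its fit.

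For part 1, take one state, two actions with rewards $-\delta_0$ and $\delta_0$ in that order, one constant feature, and one sample of each action. From $Q_0=0$, both methods remain at zero and select the first action.

### 4.1. Ring problem

The other examples close the chain of Bertsekas & Tsitsiklis (1996, Example 6.4) into a ring with equal costs. The ring states are $i\in\mathbb Z/n\mathbb Z$. Action *move* leads to $i-1$ with reward $0$. Action *stay* remains at $i$ with reward $-c$. A policy that stays somewhere has loss at least $\gamma cH$.

For parts 2 and 4, add states $t_0,\dots,t_{n-1},t_*$, each with two identical actions. State $t_j$ leads to $j$ with reward $0$, and $t_*$ leads to $0$ with reward $-c_*$. We take one sample from each added state. Given an invertible $n\times n$ matrix $K$, the architecture has $n+1$ parameters $(w,v)$:
$$Q(i,\text{move})=w_{i-1},\quad Q(i,\text{stay})=v+w_i,\quad Q(t_j,\cdot)=(Kw)_j,\quad Q(t_*,\cdot)=v+(Kw)_0 .$$
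Least squares interpolates the samples. The fit of $\mathcal R+\gamma PV$ is therefore given by
$$(Kw)_j=\gamma V(j),\qquad v=-c_*. \tag{7}$$

### 4.2. Cycling of FP

We prove part 2. Take $n=p-1$ and $c=c_*=1$, and set
$$\rho=1-\frac1L,\qquad S=\sum_{j=0}^{n-1}\rho^j,\qquad z=\frac{(1-\gamma)(1+\gamma/2)}{S},\qquad (Kw)_j=(1-z)w_j+z\rho w_{j-1}.$$
These quantities satisfy
$$0<\rho\le\gamma,\qquad \gamma\big((1-\lambda)\rho+\lambda\big)=\rho,\qquad 1-zS=\gamma(1+\gamma)/2 .$$

*Fitting error.* Bernoulli's inequality gives $\rho^{-n}\ge1+n/(L-1)$. As $S=L(1-\rho^n)$, $n\ge D-1$ and $L\ge D$,
$$\frac1S\le1-\Big(1-\frac1n\Big)\Big(1-\frac1L\Big)\le\frac2D .$$
Hence $z\le1/5$. Since $\|K-I\|_\infty\le2z$, the matrix $K$ is invertible, and (7) gives
$$\delta\le\gamma H\|K^{-1}-I\|_\infty\le\frac{2\gamma Hz}{1-2z}\le\frac5S\le\frac{10}D<1 .$$
In particular, (3) has a unique solution at each iteration.

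*The cycle.* Let $G=2L/(1+\gamma)$, and let $[j]\in\{0,\dots,n-1\}$ be the residue of $j$. Define $Q_k$ by $v=-1$ and $w^{(k)}_j=-G\rho^{[j-k]}$.

At a state $i$ with $\ell=[i-k]\ge1$, the value of *stay* minus that of *move* is $-1+2\rho^{\ell-1}/(1+\gamma)$. This is positive for $\ell=1$ and negative for $\ell\ge2$. At $\ell=0$, the difference is $-1-G(1-\rho^{n-1})<0$. So $\pi_{k+1}$ stays at state $k+1$ only.

It remains to check (3). Let $V=J_{\pi_{k+1}}((1-\lambda)Q_k+\lambda Q_{k+1})$, and now put $\ell=[i-k-1]$. For $\ell\ge1$,
$$\gamma V(i)=-\gamma G\rho^{\ell-1}\big((1-\lambda)\rho+\lambda\big)=-G\rho^\ell=(Kw^{(k+1)})_i .$$
For $\ell=0$, we have $\gamma V(i)=-\gamma-G\rho$ and $(Kw^{(k+1)})_i=-G(1-z(1-\rho)S)$. These are equal because $G(1-\rho)(1-zS)=\gamma$. Thus (7) holds, and $(Q_k)$ is a run of FP. ∎

### 4.3. Oscillation of BR

We prove part 3. Set
$$q=\frac{(1-\gamma)\delta_0}2,\qquad \tau=\frac{\lambda\gamma q\delta_0}4,\qquad \alpha=\frac{1+\lambda\gamma}{2(1-\lambda\gamma)},\qquad c=\frac{\tau H}{3(1-\lambda\gamma)}=\frac{\lambda\gamma\delta_0^2}{24(1-\lambda\gamma)}\le\frac1{24}.$$
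Use the ring with $n=2$ and one indicator feature for each of its four pairs. Add a single state $o$ with two identical actions, zero features and a reward $r_o$ chosen below. It leads to each ring state with probability $q/2$, and otherwise to itself. Let $\mu$ be uniform on the four ring pairs and one pair of $o$. Then $p=4$ and $C=5$.

Let $(f_0,f_1)$ solve the contracting system
$$f_0=\gamma\big((1-\lambda)f_1+\lambda f_0\big)-c-\lambda\tau\alpha,\qquad f_1=\gamma\big((1-\lambda)f_1+\lambda f_0\big)-\lambda\tau/2 .$$
Since $\tau\alpha\le3c$, we have $|f_i|\le4cH$. Choose $r_o=\delta_0/4-\gamma q(f_0+f_1)/2$. Then $|r_o|\le\delta_0/2$. The fit is exact on the ring, so $\delta\le|r_o|+\gamma qH\le\delta_0$.

Define $Q_1$ by
$$\begin{aligned}Q_1(0,\text{stay})&=-c+\gamma f_0-\tau\alpha,&\qquad Q_1(0,\text{move})&=\gamma f_1,\\ Q_1(1,\text{stay})&=-c+\gamma f_1,& Q_1(1,\text{move})&=\gamma f_0-\tau/2,\end{aligned}$$
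and obtain $Q_0$ by exchanging the two ring states. We have $f_1-f_0=c+\lambda^2\gamma\tau/(1-\lambda\gamma)>0$, so $Q_1$ prefers *move* at $0$. At state $1$,
$$Q_1(1,\text{stay})-Q_1(1,\text{move})=\frac{\tau}{1-\lambda\gamma}\Big(\frac{1-\lambda\gamma+2\lambda^2\gamma^2}2-\frac13\Big)>0 .$$
By symmetry, $\pi_1=\mathrm{greedy}(Q_0)$ stays at $0$ and moves at $1$.

We check that BR maps $Q_0$ to $Q_1$. Parametrize $Q\in\mathcal F$ by the vector $g\in\mathbb R^4$ of its residuals $Q-M_0Q$ on the ring. This parametrization is an affine bijection. With $V=J_{\pi_1}((1-\lambda)Q_0+\lambda Q)$ and $\bar V=(V(0)+V(1))/2$, BR minimizes the strictly convex function
$$|g|^2+(r_o+\gamma q\bar V)^2 .$$
The derivatives of $\bar V$ with respect to $g(0,\text{stay})$ and $g(1,\text{move})$ are $\lambda\alpha$ and $\lambda/2$. The other two derivatives are zero.

At $Q=Q_1$, we have $V(i)=f_i$ and $r_o+\gamma q\bar V=\delta_0/4$. The two residuals just named are $-\tau\alpha$ and $-\tau/2$, and the other two are zero. The gradient therefore vanishes. By symmetry, the run alternates between $Q_0$ and $Q_1$, with loss at least $\gamma cH$. ∎

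### 4.4. Fitting the λ step only once

We prove part 4. In Section 4.1, take $n=2$, $K=I$ and $c_*=c-\delta_0$. By (7), fitting a backup adds $\delta_0$ to the *stay* pairs and changes nothing else. Hence $\delta=\delta_0$.

Suppose that $Q_k$ has $v=-c_*$ and that $\pi_{k+1}$ stays at $0$ only, as can be arranged for $k=0$. The exact λ step is $Y=\mathcal R+\gamma PV$, where $V=J_{\pi_{k+1}}((1-\lambda)Q_k+\lambda Y)$. Both chosen ring actions lead to $0$, so $V(1)-V(0)=c-(1-\lambda)\delta_0$.

In $Q_{k+1}=\Pi Y$, the value of *stay* minus that of *move* is thus $\delta_0-c\pm\gamma(c-(1-\lambda)\delta_0)$, with the plus sign at state $1$. It is negative at $0$ and equals $(1-\gamma)(\delta_0L-c)>0$ at $1$. The same situation recurs with the two states exchanged. ∎

## Conclusion

When its one-step fitting error is uniformly small, LSλPI satisfies better bounds than the general guarantee for optimistic policy iteration. For FP, a full horizon factor disappears, and $\lambda$ affects how much fitting error can be tolerated. For BR, $\lambda$ enters the loss through a second-order term. These results agree qualitatively with two observations of Thiery & Scherrer (2010a): lowering $\lambda$ helps when samples are scarce, and BR is the more sensitive version. We do not claim that our hypotheses hold in their experiments.

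The analysis does not cover BR with double sampling. It also leaves open the best constant in the FP threshold and the best dependence on $C$.

## Appendix: proofs of the upper bounds

Assume $\delta<1$ throughout. Put $\zeta=\delta/H$, $E_\pi=\widehat B_\pi-B_\pi$ and $E=\widehat B-B$.

Write $\|f\|_-=\|\max(-f,0)\|$. This functional is subadditive, positively homogeneous and nonincreasing in $f$. It satisfies
$$\|f\|_-\le\|f\|\le\|f\|_-+\|{-f}\|_-,\qquad \|P_\pi f\|_-\le\|f\|_-,\qquad \|BQ-BQ'\|_-\le\gamma\|Q-Q'\|_- .$$
The last inequality follows from $BQ-BQ'\ge\gamma P_{\mathrm{greedy}(Q')}(Q-Q')$.

As in Thiery & Scherrer (2010b) and Scherrer (2013), we follow a distance and a Bellman residual, each from one side. The added difficulty is that a fit with negative weights can turn an increase in value into a decrease elsewhere. Lemma 2 lets us bound all movement by decreases and a term that telescopes.

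### A.1. Preliminary lemmas

**Lemma 1.** *Let $Q,Q'\in\mathcal F$ and $\pi\in\mathcal G$.*

*(a) The maps $E_\pi$ and $E$ are $\zeta$-Lipschitz on $\mathcal F$, and $B$ is $\gamma$-Lipschitz on all functions. Hence $\widehat B_\pi$ and $\widehat B$ are contractions of $\mathcal F$ with modulus $\gamma+\zeta<1$.*

*(b) $\|E_\pi Q\|\le\delta'+\zeta\|Q-\widehat Q\|$.*

*(c) If $\pi=\mathrm{greedy}(Q)$, then $\|\widehat BQ'-\widehat B_\pi Q'\|_-\le2\zeta\|Q'-Q\|$.*

*Proof.* (a) The map $E_\pi$ is affine. For $U\in\mathcal F$ with $\|U\|=H$, we have $\|E_\pi U-E_\pi(-U)\|\le2\delta$. Its linear part therefore has norm at most $\zeta$ on $\mathcal F$.

A segment splits into finitely many pieces on whose interiors the greedy policy is constant. That policy also attains the maximum at the endpoints of its piece, so $B=B_\pi$ and $E=E_\pi$ on the whole piece. Summing over the pieces gives the claims for $E$ and $B$.

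(b) For $\|U\|=H$ and $t\ge1$, we have $E_\pi(tU)=\frac{t+1}2E_\pi U-\frac{t-1}2E_\pi(-U)$. Hence $\|E_\pi Q\|\le\delta\max\{1,\|Q\|/H\}$ on $\mathcal F$.

Put $t=\|\widehat Q\|/H$. The identity $\widehat Q=B\widehat Q+E\widehat Q$ gives $t\le1+\delta\max\{1,t\}$, so $t\le1/(1-\delta)$. Thus $\|E_\pi\widehat Q\|\le\delta'$, and (a) gives the claim.

(c) Since $EQ=E_\pi Q$,
$$\widehat BQ'-\widehat B_\pi Q'=(BQ'-B_\pi Q')+(EQ'-EQ)-(E_\pi Q'-E_\pi Q).$$
The first term is nonnegative, and (a) bounds the other two. ∎

The next lemma is the classical maximal-determinant argument for Auerbach bases, or barycentric spanners (Awerbuch & Kleinberg, 2004).

**Lemma 2.** *There is a distribution $\nu$ such that $|\nu f|\le\|f\|\le p\,(\nu f+2\|f\|_-)$ for all $f\in\mathcal F$.*

*Proof.* Consider the linear forms $f\mapsto\sum_x\sigma(x)\chi(x)f(x)$ on $\mathcal F$, with $\sigma\in\Omega$ and $\chi(x)\in\{-1,1\}$. They form a compact set that spans the dual of $\mathcal F$, and their maximum at $f$ is $\|f\|$.

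Choose $p$ of them whose determinant has maximal absolute value, with distributions $\sigma_1,\dots,\sigma_p$. By Cramer's rule, every form in the set is a combination of these with coefficients in $[-1,1]$. For $\nu=\frac1p\sum_i\sigma_i$, it follows that
$$\|f\|\le p\,\nu|f|=p\big(\nu f+2\nu\max(-f,0)\big).$$
Both claims follow because $\nu$ is an average of elements of $\Omega$. ∎

**Lemma 3.** *For $Q\in\mathcal F$ and $\pi=\mathrm{greedy}(Q)$, let*
$$\Psi(Q)=\frac{\|Q-\widehat Q\|_-+H\|\widehat BQ-Q\|_-}{1-\delta}.$$
*Then $\|Q-\widehat Q\|\le\Psi(Q)$ and $\|Q^*-Q^\pi\|\le2\gamma H\delta'+\gamma\Psi(Q)$.*

*Proof.* Put $x=Q-\widehat Q$ and $b=\widehat BQ-Q$. From $-x=b+(B\widehat Q-BQ)+(E\widehat Q-EQ)$, we get
$$\|{-x}\|_-\le H\|b\|_-+\delta\|x\| .$$
Adding $\|x\|_-$ proves the first claim.

Next, $\|Q^*-\widehat Q\|\le H\|E\widehat Q\|\le H\delta'$, so
$$\|BQ-Q^*\|_-\le\gamma\big(\|x\|_-+H\delta'\big).$$
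Also, $Q^\pi-BQ=\sum_{j\ge1}(\gamma P_\pi)^j(b-EQ)$, so
$$\|Q^\pi-BQ\|_-\le\gamma H\big(\|b\|_-+\delta'+\zeta\|x\|\big).$$
As $Q^\pi\le Q^*$, the loss is at most the sum of these two bounds. That sum is $2\gamma H\delta'+\gamma(1-\delta)\Psi(Q)+\gamma\delta\|x\|$, and the first claim completes the proof. ∎

### A.2. Proof of Theorem 1

**Lemma 4.** *Assume $11p\delta<1$ and put $\widetilde H=H/(1-11p\delta)$. For any run of (5), whether or not its errors are bounded, there are numbers $\Theta_k\ge\Psi(Q_k)$ such that*
$$\Theta_{k+1}\le\big(1-1/\widetilde H\big)\Theta_k+2\widetilde H\big(\|\xi_{k+1}\|+\|\xi'_{k+1}\|\big). \tag{8}$$

*Proof.* Let $\theta=p\delta$, $h=H/(1-6\theta)$ and $a=3p\zeta h=3\theta/(1-6\theta)$. With $\xi_0=0$, define
$$x_k=Q_k-\widehat Q,\qquad d_k=\|x_k\|_-,\qquad r_k=\|\widehat BQ_k-Q_k+\xi_k\|_-+\|\xi_k\|,$$
$$W_k=d_k+hr_k,\qquad Z_k=W_k-a\,\nu x_k .$$
By Lemma 3, $\|x_k\|\le\Psi(Q_k)\le W_k/(1-\theta)$. Since $(1-\theta)(1-6\theta)\ge1-7\theta$,
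$$\frac{1-10\theta}{1-7\theta}\,W_k\le Z_k\le\frac{1-4\theta}{1-7\theta}\,W_k. \tag{9}$$

*Decomposing the update.* Fix $k$, and write $\pi,\xi,\xi'$ for the quantities of index $k+1$. Let $Q'=Q_{k+1}-\xi'$ and $\Delta=Q'-Q_k$. Put
$$g_0=\widehat BQ_k-Q_k+\xi,\qquad g_j=(\gamma\widehat P_\pi)^jg_0,\qquad \Lambda_j=\sum_{n>j}\lambda_n,$$
where the last sum includes $n=\infty$. Then
$$\Delta=\sum_{j\ge0}\Lambda_jg_j,\qquad \widehat B_\pi Q'-Q'+\xi=\sum_{1\le j<\infty}\lambda_jg_j .$$
All these series converge by Lemma 1(a). Define
$$m=\|g_0\|_-,\qquad N=\sum_j\Lambda_j\|g_j\|_-,\qquad T=\sum_j\Lambda_j\|g_j\|,\qquad r'=\|\widehat BQ'-Q'+\xi\|_- .$$
Note that $m\le r_k+\|\xi\|$ and $\|\Delta\|\le T$.

*The residual.* Lemma 1(a) gives $\|g_{j+1}\|_-\le\gamma\|g_j\|_-+\zeta\|g_j\|$. Multiply by $\Lambda_j$ and sum, using $\Lambda_0=1$ and $\Lambda_{j-1}=\Lambda_j+\lambda_j$:
$$N-m+\sum_{1\le j<\infty}\lambda_j\|g_j\|_-\le\gamma N+\zeta T .$$
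Together with Lemma 1(c), this gives
$$r'+(1-\gamma)N\le m+3\zeta T .$$
Lemma 2, applied to each $g_j$, gives $T\le p(\nu\Delta+2N)$. Since $1-\gamma-6p\zeta=1/h$, we obtain
$$N\le h(m-r')+a\,\nu\Delta. \tag{10}$$

*The distance.* Let $x'=Q'-\widehat Q=x_k+\Delta$. From $Q'=\widehat BQ_k+\xi+\sum_{j\ge1}\Lambda_jg_j$, we get
$$\|x'\|_-\le\gamma d_k+\zeta\|x_k\|+\|\xi\|+N-m .$$
Insert (10), then use $h\ge1$ and $m\le r_k+\|\xi\|$:
$$\|x'\|_-+hr'-a\,\nu x'\le\gamma d_k+(h-1)r_k-a\,\nu x_k+\zeta\|x_k\|+h\|\xi\| .$$
The number $Z_{k+1}$ exceeds the left side by at most
$$h\|\xi\|+\big(1+a+h(1+\gamma+\zeta)\big)\|\xi'\| .$$
The coefficient of $\|\xi'\|$ equals $h(2-3p\zeta+\zeta)\le2h$. With $e=\|\xi\|+\|\xi'\|$, it follows that
$$Z_{k+1}\le Z_k-(1-\gamma)d_k-r_k+\zeta\|x_k\|+2he .$$

*The contraction.* We have $(1-\gamma)d_k+r_k\ge W_k/h$ and $\zeta\|x_k\|\le2\theta W_k/H$. Hence
$$Z_{k+1}\le Z_k-\frac{1-8\theta}HW_k+2he\le\Big(1-\frac{1-11\theta}H\Big)Z_k+2he .$$
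The last step uses (9) and $(1-8\theta)(1-7\theta)\ge(1-11\theta)(1-4\theta)$.

Set $\Theta_k=\frac{1-6\theta}{1-10\theta}Z_k$. Then (8) holds, and (9) gives $\Theta_k\ge W_k/(1-\theta)\ge\Psi(Q_k)$. ∎

By (8), $\limsup\Theta_k\le2\widetilde H^2\eta$. Both statements of Theorem 1 now follow from Lemma 3. ∎

### A.3. Proof of Theorem 2

Equation (3) has a unique solution by Lemma 1(a). If $11p\delta<1$, convergence follows from Theorem 1.

*Convergence when $11L\delta<1$.* Put
$$x_k=Q_k-\widehat Q,\quad d_k=\|x_k\|_-,\quad u_k=\|{-x_k}\|_-,\quad s_k=d_k+u_k,\quad r_k=\|\widehat BQ_k-Q_k\|_- .$$
Fix $k$, and let $\pi=\pi_{k+1}$, $\Delta=Q_{k+1}-Q_k$ and $U=Q_k+\lambda\Delta$. Then $\|x_k\|\le s_k$ and $\|\Delta\|\le s_k+s_{k+1}$. Equation (3) gives
$$\Delta=\widehat BQ_k-Q_k+\lambda\gamma\widehat P_\pi\Delta,\qquad \widehat B_\pi Q_{k+1}-Q_{k+1}=(1-\lambda)\gamma\widehat P_\pi\Delta .$$
By Lemma 1, these identities imply
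$$(1-\lambda\gamma)\|\Delta\|_-\le r_k+\lambda\zeta\|\Delta\|,\qquad r_{k+1}\le(1-\lambda)\gamma\|\Delta\|_-+(3-\lambda)\zeta\|\Delta\| .$$
Adding them yields
$$r_{k+1}+(1-\gamma)\|\Delta\|_-\le r_k+3\zeta(s_k+s_{k+1}). \tag{11}$$

Next, $x_{k+1}=(B_\pi U-B\widehat Q)+(E_\pi U-E\widehat Q)$. Since $E_\pi Q_k=EQ_k$, the second term has norm at most $e_k=\zeta(2s_k+s_{k+1})$. The first term equals $BQ_k-B\widehat Q+\lambda\gamma P_\pi\Delta$, and it is at most $\gamma P_\pi(U-\widehat Q)$. Therefore
$$d_{k+1}\le\gamma d_k+\lambda\gamma\|\Delta\|_-+e_k,\qquad (1-\lambda\gamma)u_{k+1}\le(1-\lambda)\gamma u_k+e_k .$$

Add these two inequalities to $L-1=\lambda\gamma H$ times (11). With $Y_k=\gamma d_k+(1-\lambda)\gamma u_k+(L-1)r_k\ge0$, the result is
$$Y_{k+1}+(1-\gamma)s_{k+1}\le Y_k+\zeta\big((3L+1)s_k+(3L-1)s_{k+1}\big).$$
Summing over $k$ gives, for every $n$,
$$(1-\gamma)(1-6L\delta)\sum_{k=1}^ns_k\le Y_0+\zeta(3L+1)s_0 .$$
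Thus $s_k\to0$ and $Q_k\to\widehat Q$.

*The loss.* Since $\Psi(Q_k)\to0$, Lemma 3 gives the bound $2\gamma H\delta'$.

For the bound in $\epsilon$, we use the usual argument for convergent runs (see Scherrer, 2013). Let $\pi$ occur infinitely often. By continuity, $B_\pi\widehat Q=B\widehat Q$. At the corresponding iterations, the exact update is $Q_k+(I-\lambda\gamma P_\pi)^{-1}(B_\pi Q_k-Q_k)$. The errors of these iterations thus converge to a vector $e$ with
$$\|e\|\le\epsilon,\qquad \widehat Q-B\widehat Q=(I-\lambda\gamma P_\pi)e .$$
It follows that $\|Q^*-\widehat Q\|\le(1+\lambda\gamma)H\epsilon$. Moreover,
$$\widehat Q-Q^\pi=e+(1-\lambda)\sum_{j\ge1}(\gamma P_\pi)^je$$
has norm at most $(1-\lambda\gamma)H\epsilon$. The identity $Q^*-Q^\pi=(BQ^*-B\widehat Q)+\gamma P_\pi(\widehat Q-Q^\pi)$ then gives the bound $2\gamma H\epsilon$. As there are finitely many policies, this proves the theorem. ∎

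### A.4. Proof of Theorem 3

Let $\pi=\pi_{k+1}$. On $\mathcal F$, the map $\Pi(I-\lambda\gamma P_\pi)=I-\lambda\gamma\widehat P_\pi$ is invertible. Its inverse has norm at most
$$\frac1{1-\lambda(\gamma+\zeta)}\le\frac1{(1-\lambda\gamma)(1-\delta)} .$$
Hence (4) has a unique minimizer.

Put $U=(1-\lambda)Q_k+\lambda Q_{k+1}$ and $\xi=Q_{k+1}-\widehat B_\pi U\in\mathcal F$. Then BR is a run of (5) with the weights of λPI, $\xi_{k+1}=\xi$ and $\xi'_{k+1}=0$. We show that $\xi$ is of second order in $\delta$.

The normal equations of (4) state that, for all $f\in\mathcal F$,
$$\big\langle\,\xi+E_\pi U,\ (I-\lambda\gamma\widehat P_\pi)f+\lambda\gamma(\widehat P_\pi-P_\pi)f\,\big\rangle_\mu=0 .$$
In each argument, the first term belongs to $\mathcal F$ and the second is orthogonal to $\mathcal F$. Taking $f=(I-\lambda\gamma\widehat P_\pi)^{-1}\xi$ gives
$$\frac{\|\xi\|_\infty^2}C\le\|\xi\|_{\mu,2}^2\le\frac{\lambda\zeta\,\|E_\pi U\|_\infty\,\|\xi\|_\infty}{(1-\lambda\gamma)(1-\delta)} .$$

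Let $\beta=C\lambda\delta'^2/(1-\lambda\gamma)$ and $\bar\Theta_k=\max\{\Theta_k,\Theta_{k+1}\}$, with $\Theta_k$ from Lemma 4. Lemmas 1(b) and 3 give $\|E_\pi U\|_\infty\le\delta'(1+\bar\Theta_k/H)$. Therefore
$$\|\xi\|_\infty\le\frac\beta H\Big(1+\frac{\bar\Theta_k}H\Big).$$

If $\beta>1/16$, the theorem follows from the trivial bound $2\gamma H$. Otherwise, since $\widetilde H\le2H$, inequality (8) gives
$$\Theta_{k+1}\le\Big(1-\frac1{2H}\Big)\Theta_k+4\beta+\frac{\bar\Theta_k}{4H}.$$
Whichever term attains the maximum in $\bar\Theta_k$, this implies
$$(\Theta_{k+1}-16\beta H)^+\le\Big(1-\frac1{4H}\Big)(\Theta_k-16\beta H)^+ .$$
Thus $\limsup\Theta_k\le16\beta H$, and Lemma 3 completes the proof. ∎
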